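\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TSR}{\textnormal{TSR}}
\newcommand{\MBR}{\textnormal{MBR}}
\newcommand{\kH}{\kappa_{\textnormal{H}}}
\newcommand{\kF}{\kappa_{\textnormal{F}}}
\newcommand{\KL}[2]{D_{\textnormal{KL}}(#1\,\|\,#2)}

\begin{document}
\title{Data Processing Inequalities for Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gouverneur et al.~\cite{gouverneur} prove that additional knowledge never hurts a Bayes-optimal agent, and they bound the regret of this agent by that of Thompson sampling. We ask how much additional knowledge can hurt Thompson sampling itself. Consider $K$ actions, $T$ rounds, and a prior under which Thompson sampling has Bayesian regret $R$. If the actions are independent, we prove that no additional knowledge, of any kind, can raise this regret above order $(KTR)^{1/3}+K$, up to logarithmic factors. One extra bit per round can raise it that far. For arbitrary priors, revealing the outcomes of all actions raises the regret to at most order $\sqrt{KR}\,T^{1/4}$, again up to logarithmic factors, and this is also attained. With neither restriction, a single bit can raise the regret from $\sqrt{K/T}$ to order $\sqrt{KT}$.
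\end{abstract}

\section{Introduction}

In a Bayesian bandit problem, an agent repeatedly selects an action and learns about a random environment from the feedback that it receives. Gouverneur, Rodr\'iguez-G\'alvez, Oechtering, and Skoglund~\cite{gouverneur}, extending the work of Xu and Raginsky~\cite{xu}, describe this feedback by a \emph{knowledge kernel}. Their analysis rests on two lemmas. The first is a data processing inequality (DPI) in the tradition of Blackwell~\cite{blackwell}: a better informed agent has a \emph{minimum Bayesian regret} (MBR) that is no larger. The second bounds the MBR by the regret of Thompson sampling~\cite{thompson}.

It is natural to ask whether the first lemma applies to the algorithm of the second. An optimal agent is free to ignore what it is told, but Thompson sampling conditions on everything. If it performs well on some problem, is it safe to give it logged data, side observations, or expert advice?

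The known regret bounds do not answer this question. The bound $\sqrt{\frac12KT\log K}$ of Russo and Van Roy~\cite{russo2016} holds however rich the feedback is, and it improves by a factor $\sqrt K$ under full feedback. The logarithm can be removed for bandit feedback~\cite{bubeck,lattimore2019}, and Shufaro et al.~\cite{shufaro} relate worst-case regret to the number of bits that the agent acquires. These results concern guarantees, and do not compare the actual regrets of two agents under one prior. It is also known that Thompson sampling can be far from optimal because it avoids informative actions~\cite{russo2018}, and that it is slow when the true model has little prior mass~\cite{liu}. Our examples build on both effects.

The closest result is that of Sellke and Valiant~\cite{sellke}: with independent actions, Thompson sampling selects suboptimal actions at most twice as often, in expectation, as any other policy. Hence, richer feedback about the selected action at most doubles its number of mistakes. We show that regret obeys no such multiplicative bound, and we find the inequalities that hold in its place. To our knowledge, they are the first of their kind.

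\paragraph*{Structure of the paper} Section~\ref{sec:contrib} lists the results, and Sections~\ref{sec:notation} and~\ref{sec:model} set up the problem. Section~\ref{sec:upper} gives two data processing inequalities, and Section~\ref{sec:lower} shows that they are tight. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Contributions}
\label{sec:contrib}

Let $R$ be the regret of Thompson sampling when it sees only the outcomes of its own actions, and let $R'$ be its regret when it knows more. Omitting constants and logarithmic factors, our contributions are:
\begin{enumerate}
\item Proving that $R'\le (KTR)^{1/3}+K$ for independent actions and arbitrary additional knowledge (Proposition~\ref{prop:cube}). This is the main result.
\item Proving that $R'\le\sqrt{KR}\,T^{1/4}+1/T$ for arbitrary priors when the additional knowledge is full feedback (Proposition~\ref{prop:full}).
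\item Constructing problems that attain both bounds jointly in $K$, $T$, and $R$ (Propositions~\ref{prop:cubelow} and~\ref{prop:fulllow}).
\item Showing that, in general, a small $R$ gives no protection (Proposition~\ref{prop:general}). A bounded regret can thus grow to $T^{1/4}$, $T^{1/3}$, or $T^{1/2}$, depending on the setting (Corollary~\ref{cor:exponents}).
\end{enumerate}

\section{Notations and preliminaries}
\label{sec:notation}

Throughout, $K,T\ge2$, logarithms are natural, and
\[
L:=\log(KT),\qquad \sigma_n:=4\sqrt{L/(n+1)} .
\]
We write $x^+=\max\{x,0\}$, and $x\lesssim y$ if $x\le Cy$ for a universal constant $C$. The relative entropy is $\KL{\cdot}{\cdot}$, and all spaces are standard Borel.

If $(u_n)_{n\ge0}$ is a martingale in $[0,1]$ and $\eta\in(0,1)$, then integrating Doob's inequality $\bP(\sup_nu_n\ge y)\le \bE[u_0]/y$ over $y\in[\eta,1]$ gives
\begin{equation}
\label{eq:doob}
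\bE\big[\sup\nolimits_n u_n\big]\le\eta+\bE[u_0]\log(1/\eta).
\end{equation}

\section{Model and Definitions}
\label{sec:model}

\subsection{Static problems and knowledge kernels}

We consider the online optimization problem with partial feedback of~\cite{russo2016,gouverneur}. The action set $\cA$ has $K$ elements, and the environment parameter $\Theta$ is drawn from a known prior. Given $\Theta$, the outcomes $Y_t=(Y_{t,a})_{a\in\cA}$, $t=1,\ldots,T$, are i.i.d. Selecting $A_t$ earns the reward $r(Y_{t,A_t})\in[0,1]$. The mean reward of action $a$ is $\mu_a:=\bE[r(Y_{1,a})\mid\Theta]$.

\begin{assumption}
The optimal action $A^\star:=\arg\max_a\mu_a$ is almost surely unique.
\end{assumption}

A knowledge kernel $\kappa$ generates an initial signal $U_1$ from $\Theta$ and, after round $t$, a signal $U_{t+1}$ from $(A_t,Y_t,\Theta)$. At round $t$ the agent knows $\cF_t:=\sigma(U_1,\ldots,U_t)$. The \emph{baseline} kernel $\kH$ gives $U_{t+1}=(A_t,Y_{t,A_t})$, and the \emph{full feedback} kernel $\kF$ gives $U_{t+1}=(A_t,Y_t)$. For both, $U_1$ is constant.

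\begin{definition}
A kernel $\kappa$ \emph{refines} $\kH$, written $\kappa\succeq\kH$, if its signal $U_{t+1}$ determines $(A_t,Y_{t,A_t})$ for every $t$.
\end{definition}

\begin{definition}
A problem has \emph{independent actions} if $\Theta=(\Theta_a)_{a\in\cA}$ has independent coordinates and the law of $Y_{t,a}$ given $\Theta$ depends only on $\Theta_a$.
\end{definition}

\subsection{The Thompson sampling regret}

Thompson sampling draws $\hat\Theta_t$ from the law of $\Theta$ given $\cF_t$, using fresh randomness. It selects the action with the largest mean $\hat\mu_{a,t}$ under $\hat\Theta_t$. Thus, it selects $a$ with probability $\pi_{a,t}:=\bP(A^\star=a\mid\cF_t)$.

\begin{definition}
The \emph{Thompson sampling regret} with knowledge kernel $\kappa$ is
\[
\TSR(\kappa):=\sum_{t=1}^T\bE[\mu_{A^\star}-\mu_{A_t}].
\]
\end{definition}

Let $\MBR(\kappa)$ be the infimum of the same sum over all policies that use $\kappa$. By~\cite[Lemmas~1 and~2]{gouverneur}, every $\kappa\succeq\kH$ satisfies
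\begin{equation}
\label{eq:mbr}
\MBR(\kappa)\le\MBR(\kH)\le\TSR(\kH).
\end{equation}
Our goal is to bound $\TSR(\kappa)$ in terms of the right-hand side.

We use the stack representation of the outcomes~\cite[Section~4.6]{book}. Given $\Theta$, the variables $V_{a,n}$, $a\in\cA$, $n\ge1$, are drawn independently, each with the law of $Y_{1,a}$. The $n$th selection of $a$ returns $V_{a,n}$, and the rest of the signal is then drawn from its conditional law. This does not change the law of the interaction. Let $N_{a,t}$ be the number of selections of $a$ before round $t$. The next lemma collects two standard facts, the second of which follows~\cite{russo2014}.

\begin{lemma}
\label{lem:basic}
Let $\kappa\succeq\kH$. If $g_0,g_1,\ldots$ are non-negative functions of $\Theta$ and the stacks, then
\begin{equation}
\label{eq:count}
\sum_{t=1}^T\bE[\pi_{a,t}\,g_{N_{a,t}}]=\bE\bigg[\sum_{n<N_{a,T+1}}g_n\bigg].
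\end{equation}
Moreover,
\begin{equation}
\label{eq:conc}
\sum_{a,t}\bP\big(|\hat\mu_{a,t}-\mu_a|>\sigma_{N_{a,t}}\big)\le 1/T .
\end{equation}
For $\kappa=\kF$, \eqref{eq:conc} also holds with $t-1$ in place of $N_{a,t}$.
\end{lemma}

\begin{proof}
Given $\cF_t$, $\Theta$, and the stacks, $A_t=a$ with probability $\pi_{a,t}$. Replacing $\pi_{a,t}$ by $\one\{A_t=a\}$ gives~\eqref{eq:count}.

By Hoeffding's inequality, the average of the first $n\ge1$ rewards of $a$ is farther than $\sigma_n/2$ from $\mu_a$ with probability at most $2(KT)^{-4}$. A union bound over $n$ covers the random index $N_{a,t}$ at the cost of a factor $T$. The same bound holds for $\hat\mu_{a,t}$, which has the same law as $\mu_a$ given $\cF_t$. Since $\sigma_0>1$, each term of~\eqref{eq:conc} is at most $4T(KT)^{-4}$. Under $\kF$, use all $t-1$ past rewards of $a$.
\end{proof}

\section{Upper bounds on the Thompson sampling regret}
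\label{sec:upper}

\subsection{Independent actions}

Our main result places no restriction on the additional knowledge. It may concern actions that were not selected, and it may make the actions dependent under the posterior.

\begin{proposition}
\label{prop:cube}
For every problem with independent actions and every $\kappa\succeq\kH$,
\[
\TSR(\kappa)\lesssim L^{7/3}\big(KT\cdot\TSR(\kH)\big)^{1/3}+K .
\]
\end{proposition}

\begin{proof}[Intuition of the proof]
The two agents select different actions, so neither needs to know more than the other at a given round. We therefore run them on the same stacks and compare them one action at a time, at stack positions that the better informed agent has reached. Both regrets are governed by the integral of one monotone function against the posterior of $\mu_a$. Monotonicity allows a change of posterior at a random cost with logarithmic mean. Independence limits how fast the baseline agent can move through a stack, and hence forces it to pay at each position that it visits. H\"older's inequality combines these two facts with~\eqref{eq:conc}. Appendix~\ref{app:cube} contains the details.
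\end{proof}

\begin{remark}
Measure both regrets in units of the worst-case rate $\sqrt{KT}$. Up to logarithms and the additive term, Proposition~\ref{prop:cube} says that additional knowledge can at most replace the regret by its cube root.
\end{remark}

\subsection{Full feedback}

Under full feedback, one agent does know more than the other at every round. This gives a bound for all priors.

\begin{proposition}
\label{prop:full}
For every problem,
\[
\TSR(\kF)\le4\,(LT)^{1/4}\sqrt{K\cdot\TSR(\kH)}+1/T .
\]
\end{proposition}

\begin{proof}
Run both agents on the same outcomes $Y_1,\ldots,Y_T$. Let $\pi_{a,t}$ and $\cF_t$ belong to the baseline agent, let $\pi'_{a,t}$ belong to the other one, and let $\Delta_a=\mu_{A^\star}-\mu_a$. The baseline history is a function of $Y_1,\ldots,Y_{t-1}$ and independent randomness, so $\pi_{a,t}=\bE[\pi'_{a,t}\mid\cF_t]$. Hence $\bE[\pi'_{a,t}/\pi_{a,t}]\le1$, with $0/0:=0$.

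If every sampled mean is within $\sigma_{t-1}$ of the true one, then the selected action has a gap of at most $2\sigma_{t-1}$. By~\eqref{eq:conc}, $\TSR(\kF)-1/T$ is therefore at most
\begin{align*}
&\sum_{a,t}\bE\big[\pi'_{a,t}\min\{\Delta_a,2\sigma_{t-1}\}\big]\\
&\quad\le\sum_{a,t}\bE\Big[\sqrt{\pi_{a,t}\Delta_a}\,\sqrt{2\sigma_{t-1}\pi'_{a,t}/\pi_{a,t}}\Big]\\
&\quad\le\Big(\TSR(\kH)\cdot K\sum\nolimits_t2\sigma_{t-1}\Big)^{1/2}.
\end{align*}
The first step uses $\pi'_{a,t}\le1$, and the second is the Cauchy--Schwarz inequality. Finally, $\sum_t2\sigma_{t-1}\le16\sqrt{LT}$.
\end{proof}

\section{Lower bounds on the Thompson sampling regret}
\label{sec:lower}

In the three constructions below, $\Theta$ takes finitely many values and the outcome of an action is its reward. The baseline is thus ordinary bandit feedback. The proofs are in Appendix~\ref{app:lower}.

\subsection{Independent actions}

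\begin{proposition}
\label{prop:cubelow}
Let $K/T\le\epsilon\le1/12$. There are a problem with independent actions and a kernel $\kappa\succeq\kH$, which adds one bit about the selected action, such that
\[
\TSR(\kH)\le28\,\epsilon^{3/2}\sqrt{KT},\quad \TSR(\kappa)\ge\frac{\sqrt{\epsilon KT}}{120}.
\]
\end{proposition}

\begin{proof}[Intuition of the proof]
Each action is, rarely, much better than a known safe action. Otherwise it is better or worse by a negligible amount. The baseline agent cannot tell the sign of this amount, so it keeps exploring at almost no cost and soon finds a much better action if one exists. The extra bit reveals the sign, and most of this exploration stops.
\end{proof}

Therefore, Proposition~\ref{prop:cube} is tight up to logarithms for baseline regrets of every order between $K^2/T$ and $\sqrt{KT}$. At the lower end of this range, $(KT\cdot K^2/T)^{1/3}$ equals the additive term $K$.

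\subsection{Full feedback}

\begin{proposition}
\label{prop:fulllow}
Let $K\ge3$ and $0<\epsilon\le1$. There is a problem such that
\[
\TSR(\kH)\le\epsilon^2\sqrt T/K,\qquad\TSR(\kF)\ge\epsilon\sqrt T/64 .
\]
\end{proposition}

Here the additional knowledge causes too much exploration. It points to an action that is either barely optimal or much worse, and Thompson sampling then selects this action often.

\subsection{General problems}

\begin{proposition}
\label{prop:general}
Let $T\ge K\ge3$. There are a problem and a kernel $\kappa\succeq\kH$, which adds the same single bit at every round, such that
\[
\TSR(\kH)\le\sqrt{K/T},\qquad\TSR(\kappa)\ge\sqrt{KT}/100 .
\]
\end{proposition}

\begin{remark}
By~\eqref{eq:mbr}, this problem has $\MBR(\kappa)\le\sqrt{K/T}$. Any bound on $\MBR(\kappa)$ that passes through $\TSR(\kappa)$ is thus too large by a factor of order $T$. Discarding one bit before applying~\cite[Lemma~2]{gouverneur} gains this factor.
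\end{remark}

\begin{corollary}
\label{cor:exponents}
Fix $K\ge3$ and consider the problems with $\TSR(\kH)\le1$. As $T\to\infty$, the supremum of $\TSR(\kappa)$ is
\begin{enumerate}
\item $T^{1/4+o(1)}$ over all these problems, for $\kappa=\kF$;
\item $T^{1/3+o(1)}$ over those with independent actions and all $\kappa\succeq\kH$;
\item $T^{1/2+o(1)}$ over all these problems and all $\kappa\succeq\kH$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first two upper bounds are Propositions~\ref{prop:full} and~\ref{prop:cube}. For the third, the regret of round $t$ equals $\bE[\hat\mu_{A_t,t}-\mu_{A_t}]$, so~\eqref{eq:conc} gives $\TSR(\kappa)\le K\sum_{n<T}\sigma_n+1/T$. The lower bounds follow from Proposition~\ref{prop:fulllow} with $\epsilon=T^{-1/4}$, Proposition~\ref{prop:cubelow} with $\epsilon=(28\sqrt{KT})^{-2/3}$, and Proposition~\ref{prop:general}.
\end{proof}

\section{Conclusion}
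\label{sec:conclusion}

Thompson sampling does not inherit the data processing inequality of the minimum Bayesian regret. It satisfies a cube-root version for independent actions and a square-root version for full feedback, and both exponents are exact. We have not determined the optimal logarithmic factors. The priors in our lower bounds depend on the horizon, and it remains open which growth rates can occur under a single fixed prior.

\onecolumn
\appendices

\section{Proof of the upper bound for independent actions}
\label{app:cube}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Let $R=\TSR(\kH)$, $R'=\TSR(\kappa)$, $\bar R=R+(KT)^{-2}$, and $\delta=(KT)^{-3}$. Run both agents on the same $\Theta$ and the same stacks. The baseline agent draws its samples with a seed $\xi$ that is independent of $\Theta$, the stacks, and the other agent's run. The symbols $\cF_t,N_{a,t},\pi_{a,t}$ refer to the baseline agent, and their primed versions refer to the agent that uses $\kappa$.

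We usually fix an action $a$ and drop it from the notation, also inside sums over $a$. Let $\mu=\mu_a$, $M=\max_{b\ne a}\mu_b$, and $I=\one\{\mu>M\}=\one\{A^\star=a\}$. Let $P_n$ be the law of $\mu$ given $V^n=(V_{a,1},\ldots,V_{a,n})$, and define
\[
p_n=P_n\big((M,1]\big),\qquad u_n=\int(x-M)^+P_n(dx),
\]
\[
\phi(x)=I\,(\mu-x)\one\{x\le M\}+(1-I)(x-M)^+,\qquad h_n=\delta+\int\phi\,dP_n .
\]
For every value of $\Theta$, the function $\phi:[0,1]\to[0,1]$ is monotone and satisfies $\phi(x)\le|x-\mu|$.

\medskip\noindent\emph{Step 1: The regret of the baseline agent.}
Let $\cS_n$ be generated by $V^n$, the seed $\xi$, and the parameters and stacks of all other actions. By independence, $P_n$ is also the law of $\mu$ given $\cS_n$. Whether the baseline agent has requested $V_{a,n+1}$ before round $t$ is determined by $\cS_n$, and if it has not, so is its whole history. Thus $N_t$ is a stopping time for $(\cS_n)$, $\cF_t\subseteq\cS_{N_t}$, and $P_{N_t}$ is the law of $\mu$ given either $\cS_{N_t}$ or $\cF_t$.

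As in~\cite{russo2016}, write $R=\sum_{a,t}\rho_{a,t}$ with $\rho_{a,t}=\bE[(I-\pi_t)\mu]=\bE[I(\mu-\bE[\mu\mid\cF_t])]$. Conditioning on $\cS_{N_t}$, which determines $M$, gives
\[
\rho_{a,t}=\bE\iint(y-x)\one\{y>M\}\,P_{N_t}(dx)P_{N_t}(dy)=\bE\iint(y-x)\one\{x\le M<y\}\,P_{N_t}(dx)P_{N_t}(dy),
\]
because the region $\{x,y>M\}$ contributes zero by antisymmetry. The first term of $\phi$ contributes exactly $\rho_{a,t}$ to $\bE[h_{N_t}]$, and the second contributes $\bE[(1-p_{N_t})u_{N_t}]$. Since $y-M\le y-x$ in the last integral,
\begin{equation}
\label{eq:base}
\bE[(1-p_{N_t})u_{N_t}]\le\rho_{a,t},\qquad\bE[h_{N_t}]\le\delta+2\rho_{a,t}.
\end{equation}

\medskip\noindent\emph{Step 2: The regret of the better informed agent.}
Consider two mean vectors $v$ and $\hat v$ with unique maximizers $i$ and $j$, respectively. Let $\phi^v_a$ be the function $\phi$ of action $a$ when the true means are $v$, and put $\Phi(v,\hat v)=\sum_{a\in\{i,j\}}\phi^v_a(\hat v_a)$. We claim that
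\[
v_i-v_j\le\Phi(v,\hat v)+\Phi(\hat v,v).
\]
This is clear if $i=j$, so let $i\ne j$. If $\hat v_i\le v_j$, then $\phi^v_i(\hat v_i)=v_i-\hat v_i\ge v_i-v_j$. If $\hat v_i>v_j$, then $\phi^{\hat v}_j(v_j)=\hat v_j-v_j$ and $\phi^{\hat v}_i(v_i)=(v_i-\hat v_j)^+$, and their sum is at least $v_i-v_j$. This proves the claim.

The pair $(\Theta,\hat\Theta'_t)$ is exchangeable. Hence, the claim and~\eqref{eq:conc} give
\begin{equation}
\label{eq:reduce}
R'\le2\sum_{a,t}\bE[c_t]+\frac2T,
\end{equation}
where
\[
c_t=\bE\Big[\phi(\hat\mu'_{a,t})\,\one\big\{a\in\{A^\star,A'_t\}\big\}\,\one\big\{|\hat\mu'_{a,t}-\mu|\le\sigma_{N'_t}\big\}\ \Big|\ \cF'_t,\Theta,\text{stacks},\xi\Big].
\]
Let $P'_t$ be the law of $\mu$ given $\cF'_t$. Under the conditioning above, $\hat\mu'_{a,t}$ has law $P'_t$, and $a\in\{A^\star,A'_t\}$ has probability $\chi_t:=I+(1-I)\pi'_t$. Therefore,
\begin{equation}
\label{eq:two}
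c_t\le\chi_t\min\{1,\sigma_{N'_t}\}\qquad\text{and}\qquad c_t\le\int\phi\,dP'_t .
\end{equation}

\medskip\noindent\emph{Step 3: Changing the posterior.}
Define
\[
z_m(x)=\frac1{P_m([0,x])+\delta}+\frac1{P_m([x,1])+\delta},\qquad Z_{t,m}=\int z_m\,dP'_t .
\]
If $S\subseteq[0,1]$ is an interval that contains $0$ or $1$, then $(P_m(S)+\delta)z_m(x)\ge1$ for all $x\in S$. Hence $P'_t(S)\le(P_m(S)+\delta)Z_{t,m}$. The non-empty level sets $\{\phi>s\}$ are intervals of this kind. Integrating over $s\in[0,1]$ and using~\eqref{eq:two} gives
\begin{equation}
\label{eq:change}
c_t\le Z_{t,m}\,h_m\qquad\text{for every }m\le N'_t .
\end{equation}
Given $V^m$, both $P_m([0,\mu])$ and $P_m([\mu,1])$ stochastically dominate a uniform variable on $[0,1]$. Thus $\bE[z_m(\mu)]\le2\log(1+1/\delta)\lesssim L$. Let
\[
\zeta_n=z_n(\mu)+\sum_{m<n}\frac{z_m(\mu)}{m+1},\qquad Z_t=Z_{t,N'_t}+\sum_{m<N'_t}\frac{Z_{t,m}}{m+1}.
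\]
Then $\bE[\zeta_n]\lesssim L^2$ for $n<T$. Since $\kappa\succeq\kH$, the $\sigma$-field $\cF'_t$ determines $N'_t$ and $V^{N'_t}$, so $Z_t=\bE[\zeta_{N'_t}\mid\cF'_t]$. Put $W_t=\sigma_{N'_t}^2\chi_tZ_t$. Using $\bE[\chi_t\mid\cF'_t]\le2\pi'_t$ and then~\eqref{eq:count},
\begin{equation}
\label{eq:W}
\sum_{a,t}\bE[W_t]\le2\sum_{a,t}\bE\big[\pi'_t\,\sigma^2_{N'_t}\zeta_{N'_t}\big]\le2\sum_a\sum_{n<T}\sigma_n^2\,\bE[\zeta_n]\lesssim KL^4 .
\end{equation}

\medskip\noindent\emph{Step 4: The speed of the baseline agent.}
Let $\ell=4L+1$. There is a deterministic level $x_0$ such that
\[
\sum_b\bP(\mu_b>x_0)\le\ell\qquad\text{and}\qquad\bP(M<x_0)\le(KT)^{-4}\quad\text{for every }a .
\]
If $K\le\ell$, take $x_0=-1$. Otherwise, take the smallest $x_0$ that satisfies the first inequality. Then $\sum_b\bP(\mu_b\ge x_0)\ge\ell$, and independence gives $\bP(M<x_0)=\prod_{b\ne a}(1-\bP(\mu_b\ge x_0))\le e^{1-\ell}$.

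Let $w_m=\bP(\mu>x_0\mid V^m)+1/K$ and $H=\sum_{m<N_{T+1}}h_m/w_m$. If $\mu>M$, then $\mu>x_0$ or $M<x_0$. Hence $\pi_t/w_{N_t}\le1+K\,\bP(M<x_0\mid\cF_t)$. By~\eqref{eq:count}, \eqref{eq:base}, and $h_m\le2$,
\begin{equation}
\label{eq:H}
\sum_a\bE[H]=\sum_{a,t}\bE\Big[\frac{\pi_th_{N_t}}{w_{N_t}}\Big]\le2R+KT\delta+2K^2T(KT)^{-4}\le3\bar R .
\end{equation}
Let $f_0=0$ and $f_n=\frac1n\max_{m<n}w_m$ for $n\ge1$. Applying~\eqref{eq:doob} with $\eta=1/K$ to the martingale $\bP(\mu>x_0\mid V^m)$ gives
\begin{equation}
\label{eq:f}
\sum_a\sum_{n<T}\bE[f_n]\le(1+\log T)(2+\ell\log K)\lesssim L^3 .
\end{equation}

\medskip\noindent\emph{Step 5: Combining the estimates.}
Let $n_t=\min\{N_t,N'_t\}$ and
\[
E_t=\{I=0,\ N_t<N'_t,\ p_{N_t}<1/2\}.
\]
Suppose that each $g_n\ge0$ is a function of $V^n$. Outside $E_t$, either $n_t=N'_t$, or $n_t=N_t$ and $\chi_t\le1\le I+2p_{N_t}$. Hence
\[
\one_{E_t^c}\,\chi_t\,g_{n_t}\le(I+\pi'_t)\,g_{N'_t}+(I+2p_{N_t})\,g_{N_t}.
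\]
The variable $g_{N'_t}$ is $\cF'_t$-measurable, the variable $g_{N_t}$ is $\cF_t$-measurable, and $p_{N_t}=\bE[I\mid\cS_{N_t}]$. The right-hand side therefore has mean $2\bE[\pi'_tg_{N'_t}]+3\bE[\pi_tg_{N_t}]$. Applying~\eqref{eq:count} to both agents yields
\begin{equation}
\label{eq:five}
\sum_t\bE\big[\one_{E_t^c}\,\chi_t\,g_{n_t}\big]\le5\sum_{n<T}\bE[g_n].
\end{equation}
We now split $\sum_{a,t}\bE[c_t]$ into three parts.

\smallskip\noindent(i) \emph{Outside $E_t$, with $n_t=0$.} By~\eqref{eq:two} and~\eqref{eq:five} with $g_n=\one\{n=0\}$, this part is at most $5K$.

\smallskip\noindent(ii) \emph{Outside $E_t$, with $n=n_t\ge1$.} Average the square root of~\eqref{eq:change} over $m<n$ and apply the Cauchy--Schwarz inequality. Since $n\le N'_t$ and $n\le N_{T+1}$,
\[
c_t\le\Big(\frac1n\sum_{m<n}Z_{t,m}\Big)\Big(\frac1n\sum_{m<n}h_m\Big)\le Z_t\,f_n\,H .
\]
Multiplying by $c_t^2\le\sigma^2_{N'_t}\chi_t^2$ gives $c_t^3\le W_t\cdot\chi_tf_{n_t}\cdot H$. By H\"older's inequality and~\eqref{eq:W}--\eqref{eq:five}, this part is at most
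\[
\Big(\sum_{a,t}\bE[W_t]\Big)^{1/3}\Big(\sum_{a,t}\bE\big[\one_{E_t^c}\chi_tf_{n_t}\big]\Big)^{1/3}\Big(T\sum_a\bE[H]\Big)^{1/3}\lesssim\big(KL^4\cdot L^3\cdot T\bar R\big)^{1/3}.
\]

\smallskip\noindent(iii) \emph{On $E_t$.} Here $h_{N'_t}=\delta+u_{N'_t}\le\delta+\sup_{m\ge N_t}u_m$. The sequence $u_m=\bE[(\mu-M)^+\mid\cS_m]$ is a martingale, and $\{p_{N_t}<1/2\}\in\cS_{N_t}$. Applying~\eqref{eq:doob} from the stopping time $N_t$, and then~\eqref{eq:base}, gives
\[
\bE[\one_{E_t}h_{N'_t}]\le2\delta+\log(1/\delta)\,\bE\big[u_{N_t}\one\{p_{N_t}<1/2\}\big]\le2\delta+6L\rho_{a,t}.
\]
By~\eqref{eq:two} and~\eqref{eq:change} with $m=N'_t$, we have $c_t^3\le W_t\cdot\chi_t\cdot h_{N'_t}$. Since $\sum_{a,t}\chi_t\le2T$, H\"older's inequality bounds this part by a constant times $(KL^4\cdot T\cdot L\bar R)^{1/3}$.

\smallskip
Inserting the three parts in~\eqref{eq:reduce} gives $R'\lesssim K+L^{7/3}(KT\bar R)^{1/3}$. Replacing $\bar R$ by $R$ changes the right-hand side by at most $L^{7/3}(KT)^{-1/3}\lesssim1$, which completes the proof.
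\end{proof}

\section{Proofs of the lower bounds}
\label{app:lower}

We use the change of measure of~\cite{auer}. Let $\bQ$ and $\bQ'$ be the laws of the run of one policy in two environments that differ only in the feedback of action $a$, which has law $\nu$ and $\nu'$, respectively. Write $N_a=N_{a,T+1}$. The chain rule for the relative entropy and Pinsker's inequality give
\begin{equation}
\label{eq:com}
\bE_{\bQ'}[N_a]\le\bE_{\bQ}[N_a]+T\sqrt{\tfrac12\KL{\nu}{\nu'}\,\bE_{\bQ}[N_a]} .
\end{equation}

The first two constructions contain a parameter $\iota>0$, whose only role is to make the optimal action unique. For all small $\iota$, the action $A^\star$ is the same function of $\Theta$, and we keep this function at $\iota=0$. There are finitely many parameters and histories, and each likelihood is continuous in $\iota$ and either identically zero or positive near $\iota=0$. Both regrets are therefore continuous at $\iota=0$, and it suffices to prove strict inequalities there.

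\begin{proof}[Proof of Proposition~\ref{prop:cubelow}]
Let $\cA=\{0,\ldots,K-1\}$, $\alpha=\epsilon/K$, and $\gamma=1/(10\sqrt{\alpha T})$. Note that $\alpha T\ge1$ and $\gamma\le1/10$. Action $0$ is Bernoulli with mean $1/2$. For $a\ge1$, let $\Theta_a=(G_a,D_a)$, where all bits are independent, $\bP(G_a=1)=\alpha$, and $\bP(D_a=1)=1/K$. Call $a$ \emph{good} if $G_a=1$. The reward of $a$ equals $1/2$ with probability $\gamma^2G_a$, lies in $\{0,1\}$ otherwise, and has mean
\[
\mu_a=\tfrac12+\gamma G_a+\iota\,a\,(2D_a-1).
\]
The kernel $\kappa$ adds the bit $D_{A_t}$, with $D_0=0$. Set $\iota=0$.

\smallskip\noindent\emph{The baseline agent.}
Let $E$ be the event that some action is good, so that $\bP(E)\le\epsilon$. Regret is incurred only on $E$, and it is at most $\gamma$ per round. Let $q_a=\bP(E,A^\star=a\mid\cF_t)$ and $q=\sum_{a\ge1}q_a=\bP(E\mid\cF_t)$. On $E$ the optimal action is good, so $\bP(G_a=1\mid\cF_t)\ge q_a$. Outside $E$, action $a\ge1$ is optimal whenever it is the only action with $D_a=1$. The bits $D$ are independent of the bits $G$ and the history, so $\pi_{a,t}\ge q_a+(1-q)/(eK)$. Given $\cF_t$, the reward $1/2$ therefore appears at round $t$ with probability at least
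\[
\gamma^2\sum_{a\ge1}\pi_{a,t}\,q_a\ge\gamma^2\Big(\frac{q^2}K+\frac{q(1-q)}{eK}\Big)\ge\frac{\gamma^2q}{eK}.
\]
Let $\tau$ be the first round at which it appears. This can happen only on $E$, so
\[
\epsilon\ge\sum_t\bP(\tau=t)\ge\frac{\gamma^2}{eK}\sum_t\bP(E,\tau\ge t).
\]
Hence, the rounds $t\le\tau$ cost at most $eK\epsilon/\gamma$. The action $A_\tau$ is good, so a later round has a cost only if $A_t\ne A_\tau$. Moreover, $\bP(\tau<t,A_t\ne A_\tau)=\bP(\tau<t,A^\star\ne A_\tau)\le\epsilon^2$, since the last event requires two good actions. Altogether,
\[
\TSR(\kH)\le eK\epsilon/\gamma+\gamma T\epsilon^2=(10e+0.1)\,\epsilon^{3/2}\sqrt{KT}<28\,\epsilon^{3/2}\sqrt{KT}.
\]

\smallskip\noindent\emph{The better informed agent.}
Let $\bQ_0$ be the law of its run when all bits are zero, and let $\bQ_a$ be the law when $G_a$ is the only non-zero bit. Once the agent has seen $D_a=0$, action $a$ can be optimal only if it is good. From then on, $\pi_{a,t}\le\frac\alpha{1-\alpha}\Lambda_t$, where $\Lambda_t$ is the likelihood ratio of $G_a=1$ against $G_a=0$ for the observed rewards of $a$. Under $\bQ_0$, this ratio is a supermartingale that starts at one, so $\bE_{\bQ_0}[N_a]\le1+2\alpha T\le3\alpha T$.

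The relative entropy of a fair coin with respect to the reward law of a good action is $-\frac12\log((1-\gamma^2)^2-4\gamma^2)\le4\gamma^2$. By~\eqref{eq:com},
\[
\bE_{\bQ_a}[N_a]\le3\alpha T+T\sqrt{0.06}\le T/2,
\]
so the regret under $\bQ_a$ is at least $\gamma T/2$. These $K-1$ environments have total prior probability
\[
(K-1)\,\alpha\,(1-\alpha)^{K-2}(1-1/K)^{K-1}\ge\frac\epsilon2\cdot\frac{11}{12}\cdot\frac1e>\frac\epsilon6 .
\]
Hence $\TSR(\kappa)>\epsilon\gamma T/12=\sqrt{\epsilon KT}/120$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fulllow}]
Let $k=K-2$, $\cA=\{0,\ldots,k+1\}$, and $\gamma=1/(4\sqrt T)$. Let $\Theta=(J,B)$, where $J$ equals each of $1,\ldots,k$ with probability $\epsilon/k$ and is $0$ otherwise, and $B$ is an independent fair bit. Action $0$ is Bernoulli with mean $1/2$, and action $k+1$ always pays $J/(4k)$. Action $j\in\{1,\ldots,k\}$ is Bernoulli with mean
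\[
\tfrac12-\iota\ \text{ if }J\ne j,\qquad\tfrac12+\iota\ \text{ if }(J,B)=(j,1),\qquad\tfrac12-\gamma\ \text{ if }(J,B)=(j,0).
\]
Thus $A^\star=JB$, and action $k+1$ is never selected. Set $\iota=0$. A round then costs $\gamma$ if $B=0$ and $A_t=J\ge1$, and it costs nothing otherwise.

For the baseline agent, all parameters with $B=1$ have the same likelihood. Hence $\pi_{j,t}\le\bP(J=j\mid B=1,\cF_t)=\epsilon/k$ for $1\le j\le k$, and
\[
\TSR(\kH)\le\frac\epsilon2\cdot\frac\epsilon k\cdot\gamma T=\frac{\epsilon^2\sqrt T}{8k}<\frac{\epsilon^2\sqrt T}K .
\]

Under full feedback, the agent knows $J$ from round $2$ on. Fix $J=j\ge1$ and $t\ge2$, and let $s_0$ and $s_1$ be the probability mass functions of the first $t-1$ rewards of $j$ given $B=0$ and $B=1$. Since $\KL{s_0}{s_1}\le4\gamma^2T=1/4$, their total variation distance is less than $1/2$. Given $B=0$, the agent therefore selects $j$ with probability
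\[
\sum_y\frac{s_0(y)s_1(y)}{s_0(y)+s_1(y)}\ge\frac12\sum_y\min\{s_0(y),s_1(y)\}>\frac14 .
\]
Hence $\TSR(\kF)>\frac\epsilon2\cdot\frac14\cdot\gamma(T-1)\ge\epsilon\sqrt T/64$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
We add a revealing action, as in~\cite{russo2018}, to the hard problem of~\cite{auer}. Let $k=K-1$ and $\gamma=\frac14\sqrt{k/T}$. Let $\Theta=(J,B)$, with $J$ uniform on $\{1,\ldots,k\}$ and $B$ an independent fair sign. Action $j\in\{1,\ldots,k\}$ is Bernoulli with mean $\frac12+\gamma\one\{J=j\}$. Action $0$ always pays $\frac12+\gamma+\gamma BJ/k$. It thus reveals $\Theta$, and it is optimal exactly when $B=1$. The kernel $\kappa$ adds $B$ to the signal that follows each round.

Until the baseline agent selects action $0$, its history is independent of $B$, so it selects this action with probability $1/2$ per round. Afterwards it has no regret. All gaps are at most $2\gamma$, so $\TSR(\kH)\le4\gamma\le\sqrt{K/T}$.

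For the other agent, the event $\{B=-1,A_1\ne0\}$ has probability $1/4$ and is independent of $J$. On this event the agent never selects action $0$, so it follows some policy for the $k$ Bernoulli actions. Apply~\eqref{eq:com} to this policy, with $\bQ$ the law of its run when all $k$ means are $1/2$ and $\bQ'$ the law when $J=j$. The relative entropy per selection is $-\frac12\log(1-4\gamma^2)\le\frac83\gamma^2$. Averaging over $j$ and using Jensen's inequality, the expected number of selections of $J$ is at most
\[
\frac Tk+T\sqrt{\frac{4\gamma^2T}{3k}}\le\frac T2+\frac T{\sqrt{12}}\le\frac{4T}5 .
\]
Hence $\TSR(\kappa)\ge\frac14\cdot\frac{\gamma T}5=\sqrt{kT}/80\ge\sqrt{KT}/100$.
\end{proof}

\end{document}
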